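# On the worst-case running time of sampling-based decomposition algorithms for multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that SDDP, CUPPS, AND and ReSa are not polynomial-time algorithms, even when the numbers of stages, scenarios and state variables are all fixed, and whichever optimal solutions the linear programming solver returns. We construct two three-stage linear programs, with nonnegative costs and size polynomial in $N$, on which these methods stay far from optimal for $2^N$ iterations when started from the lower bound zero. The first has two scenarios and five state variables. Its bound holds with probability at least $1-2^{-N}$ if, in every iteration, each scenario yields a cut with conditional probability bounded away from zero. The second has one scenario and three state variables. Its bound holds whenever a cut is computed at every stage in every iteration. In contrast, depth-first decomposition with shared cuts, lexicographic tie-breaking and extreme-point duals solves rational instances exactly in polynomial time, for fixed numbers of stages and state variables.

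**Keywords:** Multistage stochastic programming, sampling, nested Benders decomposition, worst-case complexity.

## 1 Introduction

Large multistage stochastic linear programs are usually solved by SDDP [15] or by a relative such as CUPPS [3], AND [4] or ReSa [7]. Linowsky and Philpott [13] placed these methods in a single class and studied its almost sure convergence, leaving the speed of convergence aside. Philpott and Guan [16] proved convergence in finitely many iterations. For a finite method of linear programming, the next question is whether the number of iterations is polynomial in the size of the input.

The known upper bounds are polynomial in the reciprocal of the accuracy $\varepsilon$ when the number $n$ of state variables is fixed [5, 11, 20]. For random sampling, Leclère [12] has shown under uniform Lipschitz and boundedness assumptions that an error of $\varepsilon$ per stage is reached in $O(T\varepsilon^{-(n+1)})$ expected iterations, where $T$ is the number of stages. A polynomial algorithm would need a bound polynomial in $\log(1/\varepsilon)$.

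The known lower bounds do not exclude this. The classical slow example for Kelley's method [9] relies on a bad choice among many minimizers (see [14]). Zhang and Sun [20] obtain a lower bound of order $\varepsilon^{-(n/2-1)}$ for convex problems, using instances whose description grows with the bound. Their deterministic example in [21] allows subproblem solutions that are not primal or dual optimal.

In this paper we give examples that do for sampling-based decomposition what Klee and Minty [10] did for the simplex method. They have three stages and at most five state variables, and the subproblems determine every trial state uniquely. They show that each of the following features, both closely tied to the hypotheses of [13], is enough to cause exponential behaviour:

1. cuts shared between scenarios are generated along paths that keep changing;
2. a cut is passed to the preceding stage in every iteration, whether or not the later stages have been solved.

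We also prove that decomposition is polynomial for fixed $n$ and $T$ when a depth-first order removes both features and ties are broken lexicographically. Orders of computation in nested decomposition [2] have long been compared experimentally, and the comparisons favour complete forward and backward sweeps [6, 19]. In the worst case such sweeps are exponentially slower than the depth-first order.

Section 2 describes the problems and algorithms and proves three preliminary lemmas. Section 3 contains the lower bounds and Section 4 the upper bound. Section 5 applies the results to the four named algorithms.

## 2 Multistage decomposition

We work in the setting of [13].

A.1 Only right-hand sides are random.

A.2 Each stage $t$ has a finite set $\Omega_t$ of outcomes, all of positive probability.

A.3 The stages are independent.

A.4 Each stage problem has a nonempty bounded feasible region, for every outcome and every reachable preceding decision.

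For $t=1,\dots,T$, the problem $[LP_t]$ is

$$Q_t(x_{t-1},\omega_t)=\min\{c_t^\top x_t+\mathcal Q_{t+1}(x_t)\mid A_tx_t=\omega_t-B_{t-1}x_{t-1},\ x_t\ge0\},$$

where $\mathcal Q_t(x)=\mathbb E\,Q_t(x,\omega_t)$ and $\mathcal Q_{T+1}=0$. The first stage has a fixed right-hand side and optimal value $Q_1$.

The *state* consists of those components of $x_t$ whose columns in $B_t$ are nonzero, and $n$ is the largest number of state variables in any stage. All data are rational. *Size* means binary encoding length, and $L$ is the size of the instance.

A *cut* is an affine minorant of $\mathcal Q_{t+1}$. The approximate problem $[AP_t]$ replaces $\mathcal Q_{t+1}(x_t)$ by a variable $\theta_{t+1}$ that must lie above all cuts found so far. The same cuts serve all outcomes of the stage. We write $C_t(x_{t-1},\omega_t)$ for the optimal value and put $[AP_T]=[LP_T]$.

Each approximate problem starts with a finite constant cut, which is part of the input. In our examples all costs are nonnegative and this cut is $\theta_{t+1}\ge0$.

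### 2.1 The class of algorithms

By A.1, a dual feasible solution of $[AP_t]$ gives an affine minorant of $C_t(\cdot,\omega)$ for every $\omega\in\Omega_t$. It remains dual feasible, after padding with zeros, when cuts are added.

**Definition 1 (Sampled cut [13])** *To compute a sampled cut at $x_{t-1}$ with sample $\Omega_t^k\subseteq\Omega_t$, solve $[AP_t]$ for each outcome in the sample and store an optimal dual solution. For every other outcome, take the stored solution that gives the best bound at $x_{t-1}$. The cut is the expectation of the resulting minorants. If nothing has been stored, there is no cut.*

**Multi-stage Sampled Benders Decomposition (MSBD).** Iteration $k$ has two steps.

*Step 1 (Trial points).* Solve $[AP_1]$, obtaining a decision $x_1^k$ and a lower bound $C_1^k$. Continue to stage $T-1$ along one or more sample paths, using the cuts of earlier iterations.

*Step 2 (Cuts).* For $t=T,\dots,2$, compute sampled cuts at some of the trial points of stage $t-1$. In the *forward* variant the problems solved contain only cuts of earlier iterations. In the *backward* variant they also contain the cuts just computed.

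In Section 3 the solver may return any optimal primal and dual solutions.

**Definition 2 (Fair sampling)** *Consider a three-stage problem with one outcome in stage 3. An outcome of stage 2 is* used *in an iteration if $[LP_3]$ is solved at its trial point to compute a cut. A run is $m$-*fair *if every outcome is used at least once in any $m$ consecutive iterations.*

For such a problem, a cut computed with $\Omega_3^k=\emptyset$ repeats an earlier cut and has no effect.

**Definition 3 (Stalled iteration)** *Suppose $Q_1>0$. Iteration $k$ is* stalled *if*

$$C_1^k\le\tfrac12Q_1\qquad\text{and}\qquad c_1^\top x_1^k+\mathcal Q_2(x_1^k)\ge\tfrac32Q_1 .$$

**Lemma 4** *If $C_t(\cdot,\omega)$ is finite and affine in a full neighbourhood of a trial state, then every optimal dual solution there yields this affine function.*

**Proof:** The difference between the affine function and the dual minorant is affine, nonnegative near the trial state, and zero at it. So it vanishes identically. □

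### 2.2 Two building blocks

Fix an integer $N\ge2$, and put $K=2^{N+2}$ and $G=\{1,\dots,K\}$. We write linear programs with inequalities and bounded variables. Slacks and shifts of auxiliary variables bring them to standard form.

The next lemma is an instance of the folding construction of Ben-Tal and Nemirovski [1]; see also [8].

**Lemma 5** *Let $f_0,f_1,f_2$ be rational affine functions, and let*

$$F(y)=\max_{g\in G}\{f_0(y)+gf_1(y)+g^2f_2(y)\}.$$

*On any bounded rational box, the condition $\zeta\ge F(y)$ can be written with $O(N)$ linear inequalities and $O(N)$ bounded auxiliary variables. The coefficient sizes are linear in $N$ and the sizes of the given data.*

**Proof:** After shifting $g$ by one, it suffices to represent $F_{N+2}$, where

$$F_l(a,c)=\max\{ga-g^2c\mid g=0,\dots,2^l-1\}.$$

Let $R=2^l-1$. The function $\chi(t)=F_{l-1}(t,c)-Rt/2$ is decreasing. Pairing $g$ with $R-g$ gives $F_l(a,c)-Ra/2=\max\{\chi(a),\chi(2Rc-a)\}$. Therefore

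$$F_l(a,c)=\min\{R(a-t)/2+F_{l-1}(t,c)\mid t\le a,\ t\le2Rc-a\}.$$

Unfold this recursion down to $F_0=0$. The minimizing auxiliary variables have absolute value at most $|a|+4K|c|$, which supplies the bounds. □

We always take the box and the bounds large enough for the representation to hold in a neighbourhood of all reachable states. A maximum of zero and several such functions is then the value of a last-stage problem satisfying A.4.

For $g\in G$ define

$$d_g(z,v)=v-2gz+g^2,\qquad\text{so that}\qquad d_g(j,j^2)=(j-g)^2 .$$

Both examples use the polytope

$$P=\{(z,v,w)\mid 1\le z\le K,\ \ v\le K^2,\ \ 0\le w\le2,\ \ d_g(z,v)\ge0\ \ \forall g\in G\},$$

which by Lemma 5 needs only $O(N)$ constraints. The inequality $d_K\ge0$ shows that on $P$

$$v+4K(K+1-z)\ \ge\ K^2+4K+2K(K-z).\tag{1}$$

**Lemma 6** *Consider minimizing $v+w/4+\theta$ over a subset of $P\times[0,\infty)$. Let $j\in G$, and suppose that $(j,j^2,\eta,0)$ is feasible. Suppose also that, for some $S\ge1$ and $0\le\sigma\le S$, every feasible point satisfies*

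$$4K(j-z)\le\theta+d_j,\tag{2}$$

$$S(\eta-w-d_j)+\sigma(j-z)\le\theta.\tag{3}$$

*Then $(j,j^2,\eta,0)$ is the only optimal solution.*

**Proof:** We have $v=j^2+2j(z-j)+d_j$. Bounding $w$ by (3) gives

$$v+w/4+\theta-(j^2+\eta/4)\ \ge\ \mu(z-j)+\tfrac34(d_j+\theta),$$

where $\mu=2j-\sigma/(4S)\in[1,2K]$. By (2), the right-hand side is at least $(d_j+\theta)/4$. An optimal point therefore has $d_j=\theta=0$. Then (2) gives $z\ge j$ and the displayed inequality gives $z\le j$. Hence $v=j^2$ and $w=\eta$. □

Condition (2) is automatic if $j=1$. It also follows from any cut $\theta\ge\lambda(j-z)-\lambda'd_j$ with $\lambda\ge4K$ and $0\le\lambda'\le1$. Condition (3) is automatic if $\eta=0$, with $S=1$ and $\sigma=0$.

## 3 Slow convergence of the algorithms

### 3.1 Cuts shared between two scenarios

Fix $m\ge1$ and let $M=m+1$. The first example is as follows.

*Stage 1.* Choose $u\in[0,1]$ at cost $u$.

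*Stage 2.* There are two equally likely outcomes, $i=1$ with $\omega=1$ and $i=2$ with $\omega=0$. Choose $(z,v,w)\in P$ at cost $v+w/4$, subject to

$$z\le K(1+u)/2.\tag{4}$$

The state is $y=(e,z_1,s_1,z_2,s_2)$. Writing $e_1=e$ and $e_2=1-e$, we impose

$$e=\omega,\qquad z_1+z_2=z,\qquad s_1+s_2=v+w,$$

$$0\le z_i\le Ke_i,\qquad0\le s_i\le(K^2+2)e_i\qquad(i=1,2).$$

Put $i'=3-i$. Under outcome $i$ these constraints force $(e_i,z_i,s_i)=(1,z,v+w)$ and $(e_{i'},z_{i'},s_{i'})=0$.

*Stage 3.* The value $\mathcal Q_3(y)$ is the maximum of zero and the functions

$$a_{i,g,r}(y)=S_r\Big(\frac rMe_i-s_i+2gz_i-g^2e_i\Big)+4K\big((g+1)e_{i'}-z_{i'}\big),$$

for $i\in\{1,2\}$, $g\in G$ and $r=1,\dots,M$, where $S_r=4K^2M\,3^{M-r+1}$.

On the feasible set of stage 2,

$$a_{i,g,r}=\begin{cases}S_r(r/M-w-d_g)&\text{under outcome }i,\\4K(g+1-z)&\text{under outcome }i'.\end{cases}\tag{5}$$

So a cut is steep and local for one outcome, and pushes the other outcome gently forward. After each push, a new steep piece hides the pieces with large $g$ that would finish the computation.

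Define the *position* $j_i$ of outcome $i$ to be one more than the largest $g$ for which some $a_{i',g,r}$ is a cut in $[AP_2]$. If there is no such cut, let $j_i=1$.

**Lemma 7** *Suppose the first $2^N$ iterations are $m$-fair. Then at the start and at the end of each iteration $k\le2^N$:*

*(a) every cut in $[AP_1]$ is constant;*

*(b) every noninitial cut in $[AP_2]$ is some $a_{i,g,r}$ with $g\le j_i$, and those with $g=j_i$ have exactly the indices $r=1,\dots,r_i$, for some $r_i\in\{0,\dots,M\}$;*

*(c) the positions are at most $k$ at the start, and at most $k+1$ at the end.*

*At these times $[AP_2]$, with $u=0$ and outcome $i$, has the unique solution*

$$(z,v,w,\theta_3)=(j_i,\ j_i^2,\ r_i/M,\ 0).\tag{6}$$

**Proof:** We first deduce (6) from (b) and (c). By (5), the point satisfies every cut. It satisfies (4) strictly, because $j_i\le K/4+1<K/2$. If $j_i>1$, a cut $a_{i',j_i-1,r}$ gives (2). If $r_i>0$, the cut $a_{i,j_i,r_i}$ gives (3). So Lemma 6 applies.

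Statements (a)–(c) hold initially. Suppose they hold up to the start of iteration $k$. By (a), the algorithm chooses $u=0$.

We claim that $r_i<M$. If $r_i\ge1$, let $k_0<k$ be the iteration that produced $a_{i,j_i,1}$. Ever since then, the position of $i'$ has exceeded $j_i$. A use of $i'$ in one of the iterations $k_0+1,\dots,k-1$ would have produced a cut at its position, by the inductive step below, and this would have moved $i$ beyond $j_i$. So there was no such use, and fairness gives $k-1-k_0\le m-1$. Each iteration raises $r_i$ by at most one, so $r_i\le k-k_0\le m$.

Now suppose that outcome $i$ is used, and put $r=r_i+1$. At the point (6) the pieces of $\mathcal Q_3$ take the following values.

- The piece $a_{i,j_i,r}$ equals $S_r/M\ge12K^2$.
- For $l\ge1$, the piece $a_{i,j_i,r+l}$ equals $(1+l)3^{-l}S_r/M<S_r/M$.
- All other pieces with first index $i$ are nonpositive.
- All pieces with first index $i'$ are at most $4K^2$.

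By Lemma 4 the new cut is $a_{i,j_i,r}$, and several paths through outcome $i$ produce the same cut. Positions never decrease, and an outcome whose position increases has no cuts at its new position. Thus (b) and (c) hold at the end of the iteration.

Finally, (4) is slack at the optimum of every second-stage problem solved so far. Its multiplier is therefore zero in every stored dual solution. Since $u$ occurs in no other second-stage constraint, (a) is preserved. □

**Theorem 8** *For all $N\ge2$ and $m\ge1$ there is a three-stage problem satisfying A.1–A.4, with two scenarios, $n=5$, $O(mN)$ variables and constraints, and coefficients of size $O(m+N)$, which has the following property. If MSBD starts from the zero cuts and its first $2^N$ iterations are $m$-fair, then all these iterations are stalled.*

*Suppose that in every iteration, conditionally on the past, each outcome is used with probability at least $\gamma>0$. Then for $m=\lceil(2N+1)/\gamma\rceil$, the first $2^N$ iterations are stalled with probability at least $1-2^{-N}$.*

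**Proof:** The size bounds follow from Lemma 5, applied once for each pair $(i,r)$.

Under either outcome, $\mathcal Q_3\ge4K(K+1-z)$. By (1) and (4),

$$\mathcal Q_2(u)\ge K^2+4K+K^2(1-u).$$

The choice $u=1$, $(z,v,w)=(K,K^2,1)$ gives $\mathcal Q_3=4K$. Hence

$$K^2+4K\le Q_1\le K^2+4K+2.\tag{7}$$

Let $k\le2^N=K/4$. By Lemma 7 the algorithm chooses $u=0$, whose true cost is at least $2K^2+4K$. The first-stage cuts are minorants of the current function $\mathbb E\,C_2(\cdot,\omega)$, so (6) gives $C_1^k\le k^2+1$. Since $K\ge16$, the iteration is stalled.

A given outcome is unused in $m$ given consecutive iterations with probability at most $(1-\gamma)^m\le2^{-(2N+1)}$. A union bound over two outcomes and at most $2^N$ starting iterations completes the proof. □

Observe that Theorem 8 makes no assumption about when first-stage cuts are computed.

### 3.2 Cuts passed back in every iteration

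The second example is deterministic. Put

$$D=20K^2,\qquad\tau=\frac1{100K^2},\qquad\sigma_g=6K-2g,\qquad\kappa_g=D-g^2-\sigma_g(g+1).$$

For $g\in G$ we have $4K\le\sigma_g\le6K$ and $7K^2\le\kappa_g\le D$. Define also

$$H_g=1-w-d_g,\qquad H=\max_{g\in G}H_g,\qquad\psi(h)=h+\tau^{-2}\max\{0,h-1+\tau\}.$$

*Stage 1.* Choose the state $(z,v,w)\in P$ at cost $v+w/4$.

*Stage 2.* Choose $h,w'\in[0,2]$ with $h\ge H(z,v,w)$, at cost $w'+\psi(h)$. The outgoing state is $(z,s,h)$, where $s=v+w'$.

*Stage 3.* The value $\mathcal Q_3(z,s,h)$ is the maximum of zero and the functions

$$a_g=\sigma_g(g+1-z)+\kappa_gh,\qquad\hat a_g=D(1-s+2gz-g^2-2h)\qquad(g\in G).$$

All three families are quadratic in $g$, so Lemma 5 applies. Stage 2 is feasible because $H\le1$ on $P$. In that stage, $\hat a_g=D(1-w'-d_g-2h)$.

**Lemma 9** *Suppose $\Omega_2^k$ and $\Omega_3^k$ are nonempty for every $k$. For $j=1,\dots,2^N$, the first-stage solution has $(z,v,\theta_2)=(j,j^2,0)$ in iterations $3j-2$, $3j-1$ and $3j$.*

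**Proof:** We show by induction that at the start of iteration $3j-2$:

(a) the noninitial cuts in $[AP_2]$ are $a_g$ and $\hat a_g$ for $g<j$;

(b) every cut in $[AP_1]$ is nonpositive at $(l,l^2,w)$ for all integers $l\ge j$ and all $w\ge0$;

(c) every feasible point of $[AP_1]$ satisfies (2).

These statements hold for $j=1$.

Two observations will be used. First, near a point $(j,j^2,w)$ we have $H=H_j$. If also $0\le w\le2\tau$, then throughout a neighbourhood the unique solution of $[AP_2]$ has $h=H_j$ and $w'=0$. Indeed, this choice uniquely minimizes the stage cost, it minimizes every $a_g$, and it makes every $\hat a_g$ negative.

Second, for $z=j$ and $1-2\tau\le h\le1$,

$$a_g=D-6Kj+j^2-(j-g)^2-\kappa_g(1-h),\qquad0\le\kappa_g(1-h)\le\tfrac25.\tag{8}$$

These values are positive, and $a_j$ is strictly the largest.

*Iteration $3j-2$.* Lemma 6 gives the trial point $(j,j^2,0)$. Stage 2 chooses $h=1$, and by (8) and Lemma 4 stage 3 returns $a_j$.

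In the problem used for the first-stage cut, the strictly largest cut is $a_j$ in the backward variant. In the forward variant it is $a_{j-1}$, or zero if $j=1$. In each case it has the form $\alpha+\sigma(j-z)+\kappa h$ with $0\le\alpha,\sigma\le6K$ and $0\le\kappa\le D$. Adding $\psi(h)$ and substituting $h=H_j$, Lemma 4 gives the first-stage cut

$$S(\eta-w-d_j)+\sigma(j-z),\qquad S=1+\kappa+\tau^{-2},\quad\eta=\frac{1+\alpha+\kappa+\tau^{-1}}S.\tag{9}$$

Since $1+\alpha+\kappa<\tau^{-1}$, we have $\tau<\eta<2\tau$.

*Iteration $3j-1$.* Lemma 6 gives the trial point $(j,j^2,\eta)$. Stage 2 chooses $h=1-\eta$, near which $\psi(h)=h$. Stage 3 returns $a_j$ again. In both variants the first-stage cut is

$$(1+\kappa_j)(1-w-d_j)+\sigma_j(j+1-z).\tag{10}$$

This has the form of the left-hand side of (3), with $S=1+\kappa_j$ and with $\eta$ replaced by $\eta'=1+\sigma_j/(1+\kappa_j)\in(1,2)$.

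*Iteration $3j$.* Lemma 6 gives the trial point $(j,j^2,\eta')$, near which $H<0$. At $h=w'=0$ the cut $a_j$ equals $\sigma_j>0$, and all other cuts in $[AP_2]$ are nonpositive. So $h=w'=0$ is the unique second-stage solution. At the resulting state $\hat a_j=D$, while all other pieces of $\mathcal Q_3$ are at most $6K^2$. Thus stage 3 returns $\hat a_j$.

In the forward variant the first-stage cut is

$$\sigma_j(j+1-z).\tag{11}$$

In the backward variant, $\theta_3\ge(1-1/D)a_j+\hat a_j/D$. Since $\psi(h)\ge h$ and $(1-1/D)\kappa_j\ge1$, we get

$$w'+\psi(h)+\theta_3\ \ge\ (1-1/D)\sigma_j(j+1-z)+1-d_j.$$

Near the trial point, equality is attained by the feasible choice

$$h=0,\qquad\theta_3=\sigma_j(j+1-z),\qquad w'=1-d_j-\theta_3/D.$$

Using $1-d_j=2(j+1-z)-d_{j+1}$, the first-stage cut is therefore

$$\big((1-1/D)\sigma_j+2\big)(j+1-z)-d_{j+1}.\tag{12}$$

Statement (a) now holds for $j+1$. The cuts (9)–(12) are nonpositive at $(l,l^2,w)$ for $l\ge j+1$ and $w\ge0$, which gives (b). In (11) and (12) the coefficient of $j+1-z$ is at least $4K$, which gives (c). □

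**Theorem 10** *For every $N\ge2$ there is a three-stage problem satisfying A.1–A.4, with one scenario, $n=3$, $O(N)$ variables and constraints, and coefficients of size $O(N)$, which has the following property. If MSBD starts from the zero cuts and computes a cut with a nonempty sample at every stage in every iteration, then its first $2^N$ iterations are stalled.*

**Proof:** We have $\mathcal Q_3\ge a_K\ge4K(K+1-z)$. By (1), the true cost of a first-stage decision is at least $K^2+4K+2K(K-z)$. The choice $(z,v,w)=(K,K^2,1)$, $h=0$, $w'=1$ then shows that (7) holds.

For $k\le K/4$, Lemma 9 gives $z\le k$ and $C_1^k\le k^2+1$. The true cost is thus at least $2K^2+4K$, and the iteration is stalled. □

The example also gives a bound in terms of accuracy. Rescale the states to unit cubes. Then $H$ has Lipschitz constant $O(K^2)$ and $\psi$ has Lipschitz constant $O(K^4)$, so the value functions and cuts have Lipschitz constants $O(K^6)$. The error is of order $K^2$. After the Lipschitz constants are normalized to one, accuracy $\varepsilon$ therefore requires $\Omega(\varepsilon^{-1/4})$ iterations in the worst case, even with a single scenario.

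## 4 A polynomial order of computation

We now solve the same subproblems, with shared cuts, in depth-first order. In this section the rows of each $A_t$ are assumed linearly independent. As in [13], dual solutions are extreme points.

**Procedure Solve$(t,x_{t-1},\omega_t)$**, for $t\le T-1$.

*Step 1.* Solve $[AP_t]$. Among its optimal solutions take one, $(x_t,\theta_{t+1})$, whose state is lexicographically least.

*Step 2.* If $t<T-1$, call Solve$(t+1,x_t,\omega)$ for each $\omega\in\Omega_{t+1}$ in turn.

*Step 3.* Compute the sampled cut at $x_t$ with the full sample $\Omega_{t+1}$. If $(x_t,\theta_{t+1})$ satisfies it, return. Otherwise add it and go to Step 1.

The algorithm calls this procedure once for stage 1. Each call is an uninterrupted run of Kelley's method, and the next lemma bounds the length of such a run. In one dimension, related bounds are known for the discrete Newton method [17].

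**Lemma 11** *Let $X\subseteq\mathbb R^n$ be convex, let $c,f_0,f$ be convex functions on $X$, and let $\ell_1,\dots,\ell_M$ be affine minorants of $f$. Suppose that for each $k$ the pair $(\xi_k,\theta_k)$ minimizes*

$$\Gamma(\xi,\theta)=(c(\xi)+\theta,\ \xi)$$

*in the lexicographic order $\prec$, subject to*

$$\xi\in X,\qquad\theta\ge f_0(\xi),\qquad\theta\ge\ell_j(\xi)\quad(j<k).$$

*Suppose also that $\ell_k(\xi_k)=f(\xi_k)>\theta_k$, and that the vectors $(\xi_k,\theta_k,c(\xi_k),f(\xi_k))$ are rational of size at most $\Lambda$. Then $M<R^{n+2}$, where $R=(2n)^{O(n)}\Lambda^3$.*

**Proof:** Put $y_k=(\xi_k,\theta_k,1)$, $\Gamma_k=\Gamma(\xi_k,\theta_k)$ and $\delta_k=f(\xi_k)-\theta_k$. Let $a_j$ be the linear form with $a_j(\xi,\theta,1)=\ell_j(\xi)-\theta$. Then

$$a_k(y_k)=\delta_k,\qquad a_j(y_k)\le\delta_k\ \text{ for all }j,\qquad a_j(y_k)\le0\ \text{ for }j<k.\tag{13}$$

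Each iterate is cut off, so $\Gamma_1\prec\Gamma_2\prec\cdots$.

The set

$$U_k=\{(\xi,\theta)\mid\xi\in X,\ \theta\ge f_0(\xi),\ \Gamma(\xi,\theta)\prec\Gamma_k\}$$

is convex. None of its points satisfies all the cuts $j<k$, although these cuts have a common solution. By Helly's theorem in $\mathbb R^{n+1}$, there is a set $E_k\subseteq\{1,\dots,k-1\}$ with $|E_k|\le n+1$ such that every point of $U_k$ violates a cut indexed by $E_k$.

*Claim. Every interval $I$ of indices with $|I|\ge R$ has a subinterval $I'$ with $|I'|\ge|I|/R$ such that $E_k$ meets $[\min I,\min I')$ for all $k\in I'$.*

The claim proves the lemma. If $M\ge R^{n+2}$, we can apply it $n+2$ times in succession. For $k$ in the last interval, $E_k$ then meets $n+2$ disjoint sets, which is impossible.

We construct $I'$ in four steps.

(i) Divide $I$ into blocks, starting a new block whenever $\delta_k$ falls below half its value at the start of the current block. There are $O(\Lambda)$ blocks. Take a longest one and call its first index $i$. In this block $\delta_k\ge\delta_i/2$.

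(ii) For $k>i$ in the block, record the position of the first nonzero entry of $\Gamma_k-\Gamma_i$ and the integer part of that entry's binary logarithm. There are $O(n\Lambda)$ possible records. Since $\Gamma_k$ increases, each record occurs on an interval. Let $J$ be a longest one. The leading entries on $J$ differ by a factor of less than two, so

$$\tfrac12(\Gamma_i+\Gamma_s)\prec\Gamma_k\qquad\text{for all }s,k\in J.\tag{14}$$

(iii) For $k\in J$, let $r_k$ be the rank of $\{y_s\mid s\in J,\ s\ge k\}$. Let $V_k$ be the largest $r_k$-dimensional volume of a parallelepiped spanned by $r_k$ of these vectors. Clearing denominators in the Gram determinant shows that $|\log_2V_k|=O(n\Lambda)$. The pair $(r_k,\lfloor\log_2V_k\rfloor)$ is lexicographically nonincreasing and takes $O(n^2\Lambda)$ values. Let $W$ be a longest interval on which it is constant, and let $r\le n+2$ be the rank there.

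Choose $s_1,\dots,s_r\ge\max W$ in $J$ attaining $V_{\max W}$. For each $k\in W$ we can write $y_k=\sum_l\lambda_{kl}y_{s_l}$. Replacing $y_{s_l}$ by $y_k$ multiplies the volume by $|\lambda_{kl}|$, so $|\lambda_{kl}|<2$.

(iv) Call an index $j$ *flat* if $\sum_l|a_j(y_{s_l})|\le r\delta_i$. If $j<j'$ are flat indices in $W$, then (13) gives

$$\delta_i/2\ \le\ a_j(y_j)-a_j(y_{j'})\ \le\ r\delta_i\max_l|\lambda_{jl}-\lambda_{j'l}|.$$

Their coefficient vectors lie in $(-2,2)^r$ and are at least $1/(2r)$ apart in the maximum norm. So $W$ contains at most $(8r)^r$ flat indices. Let $I'$ be a longest subinterval of $W$ containing none.

Multiplying the four losses shows that $|I'|\ge|I|/R$ whenever $|I|\ge R$, for a suitable $R=(2n)^{O(n)}\Lambda^3$.

Now let $k\in I'$ and consider

$$\bar y=\frac12y_i+\frac1{2r}\sum_ly_{s_l}.$$

By convexity and (14), its first $n+1$ coordinates form a point of $U_k$. Thus $a_j(\bar y)>0$ for some $j\in E_k$. Since $j<k\le s_l$, every $a_j(y_{s_l})$ is nonpositive, and so

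$$0\le\frac1r\sum_l|a_j(y_{s_l})|<a_j(y_i)\le\delta_i.$$

By (13) this forces $j\ge i$. It also shows that $j$ is flat, so $j\notin I'$. As $j<k$, we have $\min I\le j<\min I'$. This proves the claim. □

**Theorem 12** *Consider a rational problem satisfying A.1–A.4 in which each $A_t$ has independent rows. The depth-first algorithm, with lexicographic tie-breaking and extreme-point duals, finds $Q_1$ and an optimal first-stage decision after solving at most*

$$(2n)^{O(n^2T)}L^{O(nT^2)}$$

*linear programs. For fixed $n$ and $T$ it can be implemented in polynomial time, whatever the numbers of outcomes, constraints and other variables.*

**Proof:** We first show, by backward induction on $t$, that the cut of Step 3 equals $\mathcal Q_{t+1}$ at $x_t$. We show at the same time that $C_t(x_{t-1},\omega_t)=Q_t(x_{t-1},\omega_t)$ from the moment the call returns.

For $t=T-1$ the cut is tight because $[AP_T]=[LP_T]$. For smaller $t$ it is tight by the hypothesis applied to the calls in Step 2. On return, therefore,

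$$C_t=c_t^\top x_t+\theta_{t+1}\ \ge\ c_t^\top x_t+\mathcal Q_{t+1}(x_t)\ \ge\ Q_t\ \ge\ C_t.$$

So $x_t$ is optimal. Further valid cuts preserve the equality $C_t=Q_t$.

Next we bound the sizes of the numbers. A vertex of a polyhedron in $\mathbb R^d$, defined by inequalities each of size at most $\varphi$, has size at most $4d^2\varphi$ [18, Theorem 10.2]. The cut rows of $[AP_t]$ involve only the state and $\theta_{t+1}$, so they span a space of dimension at most $n+1$.

A primal vertex is thus determined by the original constraints and at most $n+1$ cuts. At a dual extreme point, the cut rows with positive multipliers are linearly independent, so again there are at most $n+1$. Consequently, if the cuts in $[AP_t]$ have size at most $\varphi$, then its primal vertices and the cuts that it passes back have size at most $L^{O(1)}\varphi$. This bound does not depend on the number of cuts.

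The lexicographic optimum is attained at a vertex. Induction from stage $T$ now shows that all cuts, trial states and associated values have size at most $\Lambda=L^{O(T)}$.

Finally, consider one call at stage $t$. Let $X$ be its set of feasible states, and $c(\xi)$ the least stage cost of reaching $\xi$. Let $f_0$ be the maximum of the cuts present when the call begins, and let $f=\mathcal Q_{t+1}$. During the call, only its own Step 3 adds cuts to $[AP_t]$. Lemma 11 therefore bounds its number of rounds by $(2n)^{O(n^2)}L^{O(nT)}$.

Each round makes at most $L$ recursive calls and solves $O(L)$ further linear programs, including those for tie-breaking. The recursion has depth $T-1$, which gives the stated bound. For fixed $n$ and $T$, each of these linear programs has polynomial size. □

In particular, the depth-first algorithm solves the two examples of Section 3 in time polynomial in $N$ and $m$.

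## 5 Slow sampling algorithms

We take the following algorithms as described in [13, Section 4], with paths drawn independently from the true distribution and zero initial cuts. Table 1 collects the conclusions.

**Example 1 *SDDP*.** A cut is computed at every trial point in a backward pass. On the problem of Theorem 8, each outcome is used with probability at least $1/2$, for any number of paths. On the problem of Theorem 10, SDDP is nested Benders decomposition with complete forward and backward sweeps.

Three stages are necessary here. For $T=2$, SDDP with lexicographic tie-breaking and extreme-point duals is the depth-first algorithm, so it is polynomial for fixed $n$.

**Example 2 *CUPPS*.** This is the forward variant with $\Omega_t^k=\{\omega_t^k\}$. Theorem 8 applies with $\gamma=1/2$, and Theorem 10 applies as well.

**Example 3 *AND* and *ReSa*.** These methods compute cuts at a selection of the trial points. If at least one point is selected in each stage and iteration, Theorem 10 applies. If the selection is also made uniformly at random, Theorem 8 applies with $\gamma=1/2$.

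| Algorithm | Cuts computed | Two scenarios, $n=5$ | One scenario, $n=3$ |
|---|---|---|---|
| SDDP, AND, ReSa | backward | $\ge2^N$, with probability $\ge1-2^{-N}$ | $\ge2^N$ |
| CUPPS | forward | $\ge2^N$, with probability $\ge1-2^{-N}$ | $\ge2^N$ |
| Depth-first | after later stages are solved | polynomial in $N$ | polynomial in $N$ |

Table 1: Linear programs solved on the examples of Section 3, with $m=4N+2$.

## 6 Conclusions

Sampling-based decomposition can take exponentially many iterations with three stages, one or two scenarios and a few state variables. No rule for choosing among optimal primal or dual solutions prevents this.

The hypotheses of our lower bounds are uniform versions of the convergence conditions in [13]. Theorem 8 uses the sample-intersection property with a fixed lower bound on the probabilities in every iteration. Theorem 10 uses the cut-sampling property with no exceptional iterations. In both examples the algorithm leaves a subproblem before finishing it, and returns to find that its trial point has moved. Theorem 12 shows that finishing each subproblem first gives a polynomial method for fixed $n$ and $T$.

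These are worst-case results. Like those of [10], the examples have coefficients of widely different magnitudes, and we do not analyse regularized methods. The depth-first algorithm visits the whole scenario tree, so it is not a replacement for SDDP over long horizons.
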